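\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert_{\mathrm{op}}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\title{Matrix AM--GM over Many Passes:\\Counterexamples and a Quasipolynomial Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected-norm matrix arithmetic--geometric mean inequality would imply that
iterative methods converge at least as fast without replacement as with
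replacement. It is false for one pass, but such methods run for many passes. We
find the length at which the failure stops affecting the order of the
convergence rate. For $n$ positive semidefinite contractions of unrestricted
dimension, let $D$ and $W$ be the expected operator norms of an $m$-fold product
under random reshuffling and under independent sampling. If
$n\le m\le n^{c\log\log n}$, there are orthogonal projections with $D=1-o(1)$
and $W=o(1)$. If $m\ge n^{C\log\log n}$, every family satisfies
$D\le\max\{W^c,e^{-\sqrt m}\}$. Here $c$ and $C$ are absolute constants. More
precisely, when independent sampling halves the norm in $n^a$ steps, the
worst-case slowdown of reshuffling is a positive power of $n$ whose exponent
decays exponentially in $a$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $A_1,\ldots,A_n$ be symmetric matrices with $0\preceq A_j\preceq I$. Such
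matrices are the error maps of alternating projections, Kaczmarz's method, and
incremental least squares. Let $W_{n,m}$ be the expected operator norm of a
product of $m$ factors drawn with replacement. Let $D_{n,m}$ be the same
expectation when the factors are drawn without replacement and the pool is
refilled after every $n$ draws. This second scheme is \emph{random reshuffling}.
Duchi~\cite{duchi} proposed the expected-norm arithmetic--geometric mean
(AM--GM) inequality $D_{n,m}\le W_{n,m}$ for $m\le n$.

The inequality is false~\cite{desa}, and Liu~\cite{liu} showed that
$W_{n,n}/D_{n,n}$ can be as small as $e^{-n+O(\sqrt n)}$. In Liu's examples both
means are exponentially small after one pass, so both schemes converge at once.
This leaves open the question behind the conjecture. On a problem that needs
many passes, how much slower can reshuffling be?

We show that the answer changes at length $n^{\Theta(\log\log n)}$. Below this
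length, $D_{n,m}$ can tend to one while $W_{n,m}$ tends to zero. Above it, the
inequality holds with an absolute constant in the exponent, down to the
negligible level $e^{-\sqrt m}$ (Corollary~\ref{cor:threshold}). We also
describe the transition. Let $\tau_W$ and $\tau_D$ be the numbers of steps that
bring the two means down to $1/2$. For all large $n$ and all $a\ge1$,
\[
 \frac18\,n^{C^{-a}}\ \le\
 \sup_{\tau_W(A)\le n^a}\frac{\tau_D(A)}{n^a}\ \le\ C\,n^{C2^{-a/C}},
\]
where the supremum is over all dimensions (Corollary~\ref{cor:slowdown}). Thus a
polynomial slowdown occurs on every polynomial time scale, and yet
$\tau_D\le C\tau_W+n^{C\log\log n}$ for every family.

Both bounds come from one mechanism. A vector survives a product if it
anticipates each projection, moving close to its range before it is applied.
This motion must be produced by the other projections, and must be orthogonal to
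their ranges. We arrange the orthogonality by adding coordinates indexed by
pairs of labels. These need coordinates indexed by triples, and so on. In a
random word of length $n^a$, a tuple of $O(a)$ nearby labels identifies its own
location, and there the chain can be closed. Each level needs a time window that
is a fixed power of the previous window. Windows must be shorter than a pass, so
about $\log\log n$ levels are available. The upper bound shows that this growth
is forced for every family: a large correlation with $i$ future labels requires
roughly its square at order $i+1$.

Sections~\ref{sec:related} and~\ref{sec:problem} cover earlier work and
notation. Section~\ref{sec:construction} builds projections adapted to one word,
and Section~\ref{sec:counter} turns them into counterexamples.
Section~\ref{sec:bounds} proves the universal bound and combines the two sides.

\section{Related work}
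\label{sec:related}

Recht and R\'e~\cite{recht} conjectured a matrix AM--GM inequality with the norm
taken after averaging, which Lai and Lim~\cite{lai} disproved. Duchi's version,
with the norm taken first, was proved for three factors by Israel, Krahmer, and
Ward~\cite{israel} and refuted by De Sa~\cite{desa}; see also~\cite{four}.
Liu~\cite{liu} found the optimal exponential rate of failure for one pass. From
De Sa and Liu we take the use of a direct sum to let each word select its own
block. From Liu we also take the idea that index collisions can rule out every
block at once. Our blocks are different, because they must remain almost
lossless over many independent passes.

In the positive direction, Gaitonde and Mossel~\cite{gaitonde} showed that any
single pass through $n$ projections contracts, per step, within a factor
$O(n^2)$ of the rate of their mean. This gives $\tau_D=O(n^2\tau_W)$, the best
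dimension-free comparison we know of. For one pass the factor $n^2$ is attained
by the slowly rotating lines of Harrow's example in~\cite{recht}. The same
factor separates cyclic from randomized coordinate descent~\cite{sun}. Sharper
results for reshuffling, such as~\cite{rpcd}, fix the starting vector before the
order is drawn, whereas the expected norm lets it depend on the order.
Concentration inequalities for matrix products~\cite{huang} do control the
expected norm, but they depend on the dimension. A related effect of unbounded
dimension appears in~\cite{hoza}, where a random generator fails to fool
permutation branching programs of unbounded width. Our upper bound uses the
low-order terms of Hoeffding's decomposition~\cite{hoeffding}.

\section{Problem formulation and preliminaries}
\label{sec:problem}

\subsection{The two sampling schemes}

A \emph{family} is a tuple $A=(A_1,\ldots,A_n)$ of real symmetric matrices of a
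common dimension with $0\preceq A_j\preceq I$. A \emph{word} is a sequence
$w\in[n]^m$, and we put $A_w=A_{w_m}\cdots A_{w_1}$. The indices $1,\ldots,m$
are its \emph{steps}, and $w_t$ is the \emph{label} of step $t$. Step $t$ leads
from \emph{position} $t-1$ to position $t$. A \emph{pass} is a word that lists
every label once. Define
\[
 W_{n,m}(A)=\mathbb E\norm{A_w},\qquad D_{n,m}(A)=\mathbb E\norm{A_u},
\]
where $w$ is uniform on $[n]^m$ and $u$ consists of the first $m$ steps of a
sequence of independent uniform passes. For $m\le n$ these are the means
studied in~\cite{liu}. Both are nonincreasing in $m$. Set
\[
 \tau_W(A)=\min\{m:W_{n,m}(A)\le\tfrac12\},\qquad
 \tau_D(A)=\min\{m:D_{n,m}(A)\le\tfrac12\}.
\]

We write $|x|$ for the Euclidean norm and $|x|_M^2=\langle x,Mx\rangle$ for
$M\succeq0$. Logarithms are natural unless a base is shown. The letters $c$ and
$C$ denote positive absolute constants. Put
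\[
 Q_j=I-A_j,\qquad H=\sum_{j=1}^nQ_j,\qquad
 \lambda=1-\norm{\frac1n\sum_{j=1}^nA_j}.
\]
Then $H\succeq n\lambda I$, and Jensen's inequality gives
\begin{equation}
 W_{n,m}(A)\ge(1-\lambda)^m.
 \label{eq:jensen}
\end{equation}

\subsection{Energy along a word}

A vector that loses little norm along a word is almost fixed by every factor in
that word. The following form of this standard fact is close to the argument
in~\cite{gaitonde}.

\begin{lemma}
\label{lem:energy}
Let $w$ have length $\ell$ and label set $J$. Let $x_t=A_{w_t}x_{t-1}$,
$d_t=Q_{w_t}^{1/2}x_{t-1}$, and $E=\sum_t|d_t|^2$. Then, for $0\le t\le\ell$,
\[
 E\le|x_0|^2-|x_\ell|^2,\qquad |x_t-x_0|^2\le\ell E,\qquad
 \sum_{j\in J}|x_t|_{Q_j}^2\le\ell^2E.
\]
\end{lemma}

\begin{proof}
The first bound follows from $I-A_j^2\succeq Q_j$, and the second from
$|x_s-x_{s-1}|\le|d_s|$. If $w_s=j$, both $|x_{s-1}|_{Q_j}$ and $|x_s|_{Q_j}$ are
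at most $|d_s|$. Compare $x_t$ with $x_{s-1}$ if $t<s$, and with $x_s$ otherwise.
This gives $|x_t|_{Q_j}\le\sum_r|d_r|\le\sqrt{\ell E}$. Finally, $|J|\le\ell$.
\end{proof}

\section{From words to projections}
\label{sec:construction}

In this section and the next, $n$ exceeds a large absolute constant, $k$ is an
integer with $10\le k\le\frac12\log\log n$, and $m\le n^{k/5}$ is a positive
multiple of $n$. We use the scales
\begin{equation}
 T=\lfloor n^{3^{-k}/30}\rfloor,\qquad T_i=T^{3^{i-1}},\qquad
 Z=T^{3^k},\qquad R=Z^7,
 \label{eq:scales}
\end{equation}
and the small parameters $\sigma=1000/T$ and $\eps=(\sqrt T/m)^{1/2}$. Note that
$Z^{30}\le n$. Since $3^k\le(\log n)^{0.55}$, the number $T$ exceeds any fixed
power of $\log n$, uniformly in $k$.

\subsection{Words with few local collisions}

\begin{definition}
The \emph{excess} of a set of steps is its size minus the number of distinct
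labels it carries. A word $u$ made of $m/n$ passes is \emph{spread} if every
union of two intervals, each of at most $3R$ steps, has excess less than $k$.
\end{definition}

\begin{lemma}
\label{lem:spread}
A word made of $m/n$ independent uniform passes is spread with probability at
least $1-1/n$.
\end{lemma}

\begin{proof}
It suffices to consider the at most $m^2$ pairs of intervals of length $3R$.
Reveal the labels in such a union one at a time. Each is conditionally uniform
on at least $n/2$ labels, so it repeats an earlier one with probability at most
$12R/n$. Hence $k$ repeats occur with probability at most
$(72R^2/n)^k\le n^{-k/2}$. Finally, $m^2n^{-k/2}\le n^{-k/10}\le1/n$.
\end{proof}

The goal of this section is the following statement. It gives projections that
almost preserve a vector along $u$, although labels that are not close together
in $u$ have a joint spectral gap.

\begin{theorem}[Projections adapted to a word]
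\label{thm:adapted}
For every spread word $u$ there are orthogonal projections
$P=(P_1,\ldots,P_n)$ with the following properties.
\begin{enumerate}
\item[(a)] $\norm{P_u}\ge1-1001/\sqrt T$.
\item[(b)] Let $J\subseteq[n]$ have at least $k+4$ elements. If no interval of
$R$ steps of $u$ contains all labels of $J$, then
$\sum_{j\in J}(I-P_j)\succeq\eps^2I$.
\end{enumerate}
\end{theorem}

We construct the trajectory first and read off the projections. For a function
$f$ on positions, write $\partial f(t)=f(t-1)-f(t)$, and say that $f$
\emph{moves} at step $t$ if $\partial f(t)\ne0$. Suppose vectors $x_0,\ldots,x_m$
satisfy
\begin{equation}
 \langle x_{t-1}-x_t,\,x_s\rangle=0\qquad\text{whenever }u_s=u_t,
 \label{eq:orth}
\end{equation}
including $s=t$. Let $P_j$ project onto
$V_j=\operatorname{span}\{x_s:u_s=j\}$. Then $P_{u_t}x_{t-1}=x_t$ for every $t$.

Close repetitions of a label, which occur near the ends of passes, need some
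care. Call a step \emph{stale} if another step within distance $R$ has the same
label, and \emph{fresh} otherwise. Since $u$ is spread, any $R$ consecutive steps
contain fewer than $2k$ stale steps. For $0\le i\le k$, call a step
\emph{$i$-safe} if its distance from every stale step exceeds
$r_i=(k+1)(k-i)$. An $i$-safe step is fresh, and it is $i'$-safe for $i'\ge i$.
Because $2k(2r_0+1)+k\le T$, we have the following fact.
\begin{itemize}
\item[$(*)$] Fix at most $k$ labels. In any interval of at most $R/2$ steps, all
but at most $T$ steps are $0$-safe and carry none of these labels.
\end{itemize}

\subsection{A hierarchy of compensating coordinates}

The first coordinate holds almost all of the norm and decreases slowly:
\[
 v(t)=\eps^{-1}-\sigma\eps\cdot\#\{\text{$0$-safe steps }s\le t\}.
\]
Since $m\sigma\eps^2=1000/\sqrt T$, we have $\frac12\le\eps v(t)\le1$.

There is also a coordinate $f_\alpha$ for every ordered tuple $\alpha$ of $i$
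distinct labels, $1\le i\le k$. We call $i$ its \emph{level} and write $\beta j$
for $\beta$ followed by $j$. At each step $s$ with label $j$ we require
\begin{equation}
 \begin{aligned}
 f_{(j)}(s)&=\eps v(s),&\qquad \partial f_{(j)}(s)&=-\eps^{-1}\partial v(s),\\
 f_{\beta j}(s)&=f_\beta(s),& \partial f_{\beta j}(s)&=-\partial f_\beta(s).
 \end{aligned}
 \label{eq:partner}
\end{equation}
We call $v$ the \emph{parent} of $f_{(j)}$ and $f_\beta$ the parent of
$f_{\beta j}$. These rules make a coordinate and its parent cancel
in~\eqref{eq:orth}. For example, if $u_s=u_t=j$, then
$\partial f_\beta(t)f_\beta(s)+\partial f_{\beta j}(t)f_{\beta j}(s)=0$.

We fill in the remaining values by induction on the level. Let $\alpha$ have
level $i$ and last label $j$. Call a step \emph{$\alpha$-free} if it is $i$-safe
and its label is not in $\alpha$. Let $s<s'$ be consecutive steps with label
$j$. The rules~\eqref{eq:partner} prescribe a value $y$ at position $s$ and a
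value $y'$ at position $s'-1$. Let $\nu$ be the number of $\alpha$-free steps
between $s$ and $s'$, and $r(t)$ the number of these in $(s,t]$. If $\nu\ge1$,
put $\nu'=\min\{\nu,T_i\}$ and
\begin{equation}
 f_\alpha(t)=y\Bigl(1-\frac{r(t)}{\nu'}\Bigr)_+
            +y'\Bigl(1-\frac{\nu-r(t)}{\nu'}\Bigr)_+,\qquad s\le t<s'.
 \label{eq:ramp}
\end{equation}
After the last step with label $j$ we use only the first term, with $\nu'=T_i$.
Before the first such step $s'$ we use only the second, with $s=0$ and
$\nu'=T_i$. If $\nu=0$, we let $f_\alpha$ be constant on $[s,s'-1]$, which the
next lemma permits. Let $\xi_t=(f_\alpha(t))_\alpha$. Say that $\alpha$ is
\emph{active} at step $t$ if $f_\alpha(t-1)$ or $f_\alpha(t)$ is nonzero. Call a
step \emph{clean} if no stale step lies within distance $Z$.

\begin{lemma}
\label{lem:hierarchy}
The coordinates are well defined, and those of level $i$ move only at $i$-safe
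steps. Moreover:
\begin{enumerate}
\item[(i)] two steps at which a given tuple of level $k$ is active are at
distance at most $6T_k$;
\item[(ii)] $|\xi_t|^2\le Z/T$ at every position;
\item[(iii)] $|\xi_{t-1}-\xi_t|^2\le\sigma/4$ at every clean step.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $v$ as level $0$, and assume that the parent of $f_\alpha$ moves only at
$(i-1)$-safe steps. Suppose $\nu=0$. By $(*)$, $s'-s\le T+1$, so $s$ is stale. If
the parent moved at a step $t\in(s,s']$, then $t-s>r_{i-1}\ge k+1$. The $k+1$
steps preceding $t$ would lie between $s$ and $s'$ and be $i$-safe. They would
have distinct labels, so one would be $\alpha$-free, a contradiction. Hence the
parent is constant on $[s,s']$, and $y=y'$. Thus $f_\alpha$ is well defined. It
moves only at $\alpha$-free steps and at steps with label $j$ where its parent
moves. All of these are $i$-safe.

The two weights in~\eqref{eq:ramp} have sum at most one, so induction gives
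$|f_\alpha|\le3^{i-1}$. By $(*)$, any $2T_i$ consecutive steps include at least
$T_i$ that are $\alpha$-free. So if $\alpha$ is active at $t$, there is a step
with label $j$ within distance $2T_i$ of $t$, at which the parent is active if
$i\ge2$. It follows that all labels of $\alpha$ occur within distance $3T_i$ of
$t$, and that at most
\begin{equation}
 \prod_{l=1}^i5T_l=5^iT^{(3^i-1)/2}
 \label{eq:active}
\end{equation}
tuples of level $i$ are active at $t$. Two disjoint intervals of radius $3T_k$
cannot share $k$ labels, which proves (i). Multiplying~\eqref{eq:active} by $9^i$
and summing over $i\le k$ proves (ii).

Let $t$ be clean and $\alpha$-free. If $\nu<T_i$ for the gap $(s,s')$ containing
$t$, then $s'-s\le2T_i$, and $s$ is a stale step within distance $Z$ of $t$. So
$\nu'=T_i$, and $|\partial f_\alpha(t)|\le3^i/T_i$. By~\eqref{eq:active}, these
moves at level $i$ have total squared size at most
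$45^iT^{-(3^{i-1}+1)/2}\le(45/T)^i$. The only other moves are those prescribed
by~\eqref{eq:partner}. One has size $\sigma$, and each of the rest copies a
different move already counted. Therefore
$|\xi_{t-1}-\xi_t|^2\le\sigma^2+180/T\le\sigma/4$.
\end{proof}

Put $y_t=(v(t),\xi_t)$. These vectors already satisfy the off-diagonal part
of~\eqref{eq:orth}:
\begin{equation}
 \langle y_{t-1}-y_t,\,y_s\rangle=0\qquad\text{if $u_s=u_t$ and $s\ne t$.}
 \label{eq:offdiag}
\end{equation}
Indeed, let $j$ be the common label. Each tuple ending in $j$ cancels with its
parent. A tuple containing $j$ in an earlier place does not move at $t$. Only
tuples of level $k$ remain. If one of these moves at $t$, then $t$ is fresh, so
$|s-t|>R$, and the coordinate vanishes at $s$ by Lemma~\ref{lem:hierarchy}(i).

\subsection{Closing the hierarchy}

It remains to cancel the diagonal terms
$g_t=\langle y_{t-1}-y_t,y_t\rangle$. They can have either sign, but the decrease
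of $v$ makes them positive on average. We store the surplus in a slowly rotating
vector and draw on it when $g_t$ is negative.

\begin{lemma}
\label{lem:surplus}
We have $|g_t|\le Z$, and $g_t=0$ at stale steps. On every interval of $L$
steps, $\sum_t2g_t\ge\sigma L/2-Z^3$.
\end{lemma}

\begin{proof}
Nothing moves at a stale step, and $|g_t|\le\sigma+2Z/T$ by
Lemma~\ref{lem:hierarchy}(ii). Write
\[
 2g_t=\bigl(|\xi_{t-1}|^2-|\xi_t|^2\bigr)
      +\bigl(2v(t)\partial v(t)-|\xi_{t-1}-\xi_t|^2\bigr).
\]
The first bracket telescopes to at least $-Z$. The second is at least
$3\sigma/4$ at clean steps and at least $3\sigma/4-Z$ at all steps. An interval
of at most $R/2$ steps has at most $2k(2Z+1)\le5kZ$ steps that are not clean.
Hence the sum is at least $3\sigma L/4-Z-5kZ^2(1+3L/R)$, which suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapted}]
Let $M=Z^6$, let $h(t)$ count the fresh steps up to $t$, and take new orthonormal
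coordinate vectors $e_1,\ldots,e_{m+M}$. Put
\[
 \zeta_t=M^{-1/2}\sum_{l=1}^Me_{h(t)+l},\qquad x_t=(y_t,\ \rho_t\zeta_t),
\]
with scalars $\rho_t$ defined as follows. Start from $\rho_0=\sqrt3\,Z^2$. At a
stale step let $\rho_t=\rho_{t-1}$. At a fresh step let $\rho_t$ be the larger
root of
\begin{equation}
 \rho_t^2-b_t\rho_t=g_t,\qquad b_t=(1-1/M)\rho_{t-1}.
 \label{eq:reservoir}
\end{equation}

We claim that the roots are real and that $\rho_t\ge Z^2$. Assume this before
position $t$. At a fresh step $s\le t$ we have $b_s^2\ge Z^4/2\ge4|g_s|$, so
$\rho_s$ is real and $\rho_s\ge b_s/2$. Equation~\eqref{eq:reservoir} gives
$\rho_s^2=b_s^2+2g_s-(g_s/\rho_s)^2$, and hence
\[
 \rho_s^2\ge\min\{\rho_{s-1}^2,\,3Z^4\}+2g_s-14Z^{-2}.
\]
This inequality also holds at stale steps. Sum it starting from the last
position before $t$ at which $\rho^2\ge3Z^4$. Since $14Z^{-2}\le\sigma/2$,
Lemma~\ref{lem:surplus} gives $\rho_t^2\ge3Z^4-Z^3$, proving the claim.

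Now we check~\eqref{eq:orth}. If $t$ is stale, then $x_{t-1}=x_t$. If $t$ is
fresh, then $\langle\zeta_{t-1},\zeta_t\rangle=1-1/M$, and the case $s=t$ is
exactly~\eqref{eq:reservoir}. Any other $s$ with $u_s=u_t$ has $|s-t|>R$. By
$(*)$, $\zeta_s$ is then orthogonal to $\zeta_{t-1}$ and $\zeta_t$,
and~\eqref{eq:offdiag} applies. Thus $P_ux_0=x_m$, and
\[
 \norm{P_u}\ge\frac{v(m)}{|x_0|}
 \ge\frac{1-1000/\sqrt T}{\sqrt{1+4Z^4\eps^2}}\ge1-\frac{1001}{\sqrt T},
\]
because $\eps^2\le\sqrt T/Z^{30}$. This proves (a).

For (b), take a vector $z$. Let $z_0$ be its $v$-coordinate, $z'$ its part on
levels $1,\ldots,k-1$, and $z''$ the rest. Put
$\Sigma=\sum_{j\in J}\dist(z,V_j)^2$. Along the trajectory, each coordinate of
level $k$ and each coordinate $e_l$ is supported in an interval of $R$ steps.
Some label $j\in J$ is missing from that interval, and the coordinate vanishes on
$V_j$. Hence $\Sigma\ge|z''|^2$.

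Next, every vector in $V_j$ satisfies the relations $f_{(j)}=\eps v$ and
$f_{\beta j}=f_\beta$, which involve disjoint pairs of coordinates. With $\beta$
ranging over the tuples of level less than $k$ that avoid $j$,
\[
 \dist(z,V_j)^2\ge\frac12(\eps z_0-z_{(j)})^2
                 +\frac12\sum_\beta(z_\beta-z_{\beta j})^2.
\]
Use $(a-b)^2\ge a^2/2-b^2$ and sum over $j\in J$. Each tuple has just one last
label, so
\[
 \Sigma\ge\frac{|J|}4\eps^2z_0^2+\frac{|J|-k}4|z'|^2
          -\frac12\bigl(|z'|^2+|z''|^2\bigr).
\]
Adding the two bounds on $\Sigma$ gives
$2\Sigma\ge2\eps^2z_0^2+\frac12|z'|^2+\frac12|z''|^2\ge2\eps^2|z|^2$.
\end{proof}

\section{Counterexamples over many passes}
\label{sec:counter}

We take the direct sum of these families over all spread words. A typical
reshuffled word then survives in its own block. We must show that a typical
word drawn with replacement survives in no block, even one chosen to resemble
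it. The reason is that many short pieces of such a word always share labels,
whereas disjoint parts of a pass never do.

Put $\delta=T^{-1/40}$, $\theta=\delta/80$, and
$\ell=\lceil\theta^{-2}\log m\rceil$, so that $\ell\le T^{1/15}$. Cut a word $w$
of length $\lceil\delta m\rceil$ into $L$ consecutive \emph{segments} of length
$\ell$ and a shorter remainder. Then $L\ge3\delta m/(4\ell)$. A segment
\emph{fits} a word $u$ if some interval of $R$ steps of $u$ contains all of its
labels.

\begin{lemma}
\label{lem:fit}
Let $w$ be uniform on $[n]^{\lceil\delta m\rceil}$. With probability at least
$1-2/n$, every segment has at least $k+4$ distinct labels, and for every word
$u$ made of $m/n$ passes, at most $L/2$ segments fit $u$.
\end{lemma}

\begin{proof}
Let $q_0=\lfloor\delta n/(8\ell)\rfloor$. We show that each of the following
fails with probability at most $1/n$.
\begin{enumerate}
\item[(E1)] Every union of $q_0$ segments has excess at least $\theta q_0\ell$.
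\item[(E2)] Every union of $q\ge1$ segments with $q\ell\le\sqrt n$ has excess
less than $\theta q\ell$.
\end{enumerate}
For (E1), put $\nu=q_0\ell\in[\delta n/10,\delta n/8]$. The expected excess of
$\nu$ independent labels is at least
$\binom\nu2/n-\binom\nu3/n^2\ge\nu^2/(4n)\ge2\theta\nu$. Changing one label
changes the excess by at most one. By the bounded differences
inequality~\cite{mcdiarmid}, the excess is below $\theta\nu$ with probability at
most $e^{-2\theta^2\nu}\le m^{-2q_0}$. There are at most $m^{q_0}$ unions. For
(E2), put $r=\lceil\theta q\ell\rceil$. A given union has excess at least $r$
with probability at most
$\binom{q\ell}rn^{-r/2}\le(e/(\theta\sqrt n))^r\le e^{-r}\le m^{-3q}$. Sum over
the at most $m^q$ unions and over $q$.

Assume (E1) and (E2). The case $q=1$ of (E2) gives the first assertion. Given
$u$, form \emph{cells} as follows. In each pass, take the intervals of $2R$
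steps that start every $R$ steps from its beginning, truncated at its end. Also
take the $2R$ steps centered at each boundary between passes. Every interval of
$R$ steps lies in a cell. Group the cells into at most $3m/n$ classes: the odd
cells of a pass, the even cells of a pass, and each boundary cell alone.
Different cells of one class have disjoint label sets.

Assign each segment that fits $u$ to one cell containing its labels. A cell
receives fewer than $\lceil4R/\ell\rceil$ segments, since by (E2) that many
segments carry more than $2R$ labels. In particular, (E2) applies to any
nonempty set of segments assigned to one cell. Excess is additive over sets with
disjoint labels. So $q_0$ segments assigned to one class would have excess less
than $\theta q_0\ell$, contrary to (E1). Hence at most $3mq_0/n\le L/2$ segments
fit $u$.
\end{proof}

\begin{theorem}[Failure over many passes]
\label{thm:lower}
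Let $n$ be sufficiently large, let $10\le k\le\frac12\log\log n$, and put
$T=\lfloor n^{3^{-k}/30}\rfloor$. For every positive multiple $m$ of $n$ with
$m\le n^{k/5}$, there is a family $A$ of orthogonal projections such that
\[
 D_{n,m}(A)\ge1-T^{-1/3},\qquad
 W_{n,m'}(A)\le\frac3n\quad\text{for all }m'\ge T^{-1/40}m.
\]
\end{theorem}

\begin{proof}
For each spread word $u$, let $P^u$ be the family from
Theorem~\ref{thm:adapted}, and put $A_j=\bigoplus_uP_j^u$. The norm of a direct
sum is the largest block norm. The bound on $D_{n,m}$ therefore follows from
Lemma~\ref{lem:spread} and Theorem~\ref{thm:adapted}(a).

Let $w$ satisfy the conclusion of Lemma~\ref{lem:fit}, and fix a block $u$. At
least $L/2$ segments do not fit $u$. By Theorem~\ref{thm:adapted}(b) and
Lemma~\ref{lem:energy} with $t=0$, the product along each of them has squared
norm at most $1-\eps^2/\ell^2$. Thus
\[
 \norm{P^u_w}\le\exp\Bigl(-\frac{\eps^2L}{4\ell^2}\Bigr)
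 \le\exp\Bigl(-\frac{3\delta\sqrt T}{16\ell^3}\Bigr)\le e^{-T^{1/4}}\le\frac1n.
\]
This holds for all blocks at once. The exceptional words $w$ contribute at most
$2/n$, and $W_{n,m'}$ is nonincreasing in $m'$.
\end{proof}

\section{A universal bound and its sharpness}
\label{sec:bounds}

We now show that no family can do substantially better than the hierarchy. The
parameters of the previous two sections are no longer in force.

\begin{theorem}[Universal bound]
\label{thm:upper}
There are absolute constants $c_1,C_1>0$ such that, for all integers $n\ge2$,
$k\ge1$, and $m\ge n^{C_1k}$, every family satisfies
\[
 D_{n,m}(A)\le\max\bigl\{W_{n,m}(A)^{\gamma},\ e^{-\sqrt m}\bigr\},
 \qquad\gamma=c_1n^{-2^{-k}}.
\]
\end{theorem}

Since the dimension is unrestricted, the trajectory may depend on the whole
word. We therefore identify a property of the word alone that forces contraction
for all families simultaneously.

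\subsection{Passes from independent firing times}

Put $K=k+2$, $\ell=4n^2$, and $B=16n^4$. A \emph{run} consists of $\ell$ passes,
each occupying $B$ consecutive \emph{slots}, so that its slots are
$1,\ldots,\ell B$. In each pass, each label independently \emph{fires} in a
uniform slot. Listing the labels in order of firing, with ties broken at random,
produces independent uniform passes.

An \emph{event} is a pair $e=(s,j)$ of a slot and a label. Let $\ind_e$ indicate
that $j$ fires in slot $s$, and put
\[
 \eta_e=\sqrt B\,\ind_e-1/\sqrt B.
\]
Two events \emph{clash} if they have the same label and lie in the same pass. In
particular, an event clashes with itself. A \emph{pattern} is a set $\alpha$ of
at most $K$ events, no two different members of which clash. Put
$\eta_\alpha=\prod_{e\in\alpha}\eta_e$, with $\eta_\emptyset=1$.

Let $F\le(n\ell B+1)^K$ be the number of patterns, and draw $N=4F^2B^{2K}$
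independent runs. Together they form a reshuffled word $u$ of length
$p=n\ell N\le n^{Ck}$. Write $\avg$ for the average over these $N$ runs. For a
vector-valued function $X$ of the run, put
$\widehat X(\alpha)=\avg(\eta_\alpha X)$.

\begin{lemma}
\label{lem:bessel}
With probability at least $1/2$, at least half of the runs have no tie, and
\begin{equation}
 \sum_\alpha|\widehat X(\alpha)|^2\le2\avg|X|^2
 \label{eq:bessel}
\end{equation}
for every vector-valued function $X$ of the run, in every dimension.
\end{lemma}

\begin{proof}
A run has a tie with probability at most $\ell n^2/(2B)=1/8$. So more than half
of the runs have ties with probability at most $1/4$.

For a fixed label and pass, the $B$ variables $\eta_e$ have mean zero, and their
covariance matrix $I-B^{-1}\ind\ind^\top$ is a projection. Different labels or
passes are independent. Hence the matrix $G=(\mathbb E\,\eta_\alpha\eta_\beta)$
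is a direct sum of tensor powers of this projection, and $\norm G\le1$. Let
$G'=(\avg\eta_\alpha\eta_\beta)$. Since $|\eta_\alpha\eta_\beta|\le B^K$, the
squared Frobenius norm of $G'-G$ has mean at most $F^2B^{2K}/N=1/4$. Thus
$\norm{G'}\le2$ with probability at least $3/4$. This is~\eqref{eq:bessel} for
scalar $X$, and the general case follows coordinatewise.
\end{proof}

Applying~\eqref{eq:bessel} to $M^{1/2}X$ gives the same inequality for any
seminorm $|\cdot|_M$.

\subsection{Correlations with future labels}

\begin{proposition}
\label{prop:contract}
If the runs satisfy the conclusion of Lemma~\ref{lem:bessel}, then every family
satisfies
\[
 \norm{A_u}^2\le1-\min\Bigl\{\frac1{4p},\ c_0\,p\lambda\,n^{-2^{-k}}\Bigr\},
 \qquad c_0=\frac1{32\cdot10^4}.
\]
\end{proposition}

\begin{proof}
Follow a unit vector $x$ along $u$, and put $\Lambda=1-|A_ux|^2$. We may assume
$\Lambda\le1/(4p)$. On a run without ties, let $x_s$ be the state after slot $s$
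of that run, for $0\le s\le\ell B$. On a run with a tie, put $x_s=0$. For
$e=(s,j)$ put $d_e=\ind_eQ_j^{1/2}x_{s-1}$. On every run,
\begin{equation}
 x_s=x_{s-1}-\sum_jQ_j^{1/2}d_{(s,j)}.
 \label{eq:dynamics}
\end{equation}
Let $\Delta^2=\avg\sum_e|d_e|^2$. Lemma~\ref{lem:energy} gives
$N\Delta^2\le\Lambda$. Applied to each pass, it also gives
\begin{equation}
 \frac1B\sum_{s=0}^{\ell B-1}\avg|x_s|_H^2\le n^2\Delta^2.
 \label{eq:apriori}
\end{equation}
Since $\ell=4n^2$, there is $s_0<\ell B/2$ with
$\avg|x_{s_0}|_H^2\le\Delta^2/2$.

We measure correlations with the matrix $\Phi=H(I+H)^{-1}$, which satisfies
\begin{equation}
 \Phi\preceq H,\qquad\Phi H\Phi\preceq H,\qquad Q_j\preceq2\Phi.
 \label{eq:phi}
\end{equation}
The last relation holds because $Q_j\preceq H$ implies
$\frac12Q_j\preceq I-(I+Q_j)^{-1}\preceq I-(I+H)^{-1}$.

Write $\alpha>s$ if all slots in $\alpha$ exceed $s$. For $0\le i<K$, define
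\[
 a_i^2=\frac1B\sum_{s=s_0}^{\ell B-1}\ \sum_{|\alpha|=i,\ \alpha>s}
        |\widehat x_s(\alpha)|_H^2.
\]
For nonempty $\alpha>s_0$, let $\mu(\alpha)$ be the maximum of
$|\widehat x_s(\alpha)|_\Phi^2$ over $s\ge s_0$ with $\alpha>s$. Let $b_i^2$ be
the sum of $\mu(\alpha)$ over such patterns of size $i$, and put $b_0=0$. Our aim
is to bound $a_0$, which involves only the mean state.

\emph{Step 1: the coefficients of $d_e$.} For every event $e$,
\begin{equation}
 \sum_{|\alpha|<K,\ e\notin\alpha}|\widehat d_e(\alpha)|^2
 \le\frac8B\avg|d_e|^2.
 \label{eq:dhat}
\end{equation}
Indeed, $\eta_e=\sqrt B(1-1/B)$ wherever $d_e\ne0$. If no member of $\alpha$
clashes with $e$, this gives
$|\widehat d_e(\alpha)|^2\le(2/B)|\widehat d_e(\alpha\cup\{e\})|^2$.
By~\eqref{eq:bessel}, such patterns contribute at most $(4/B)\avg|d_e|^2$. Every
other pattern in the sum has the form $\alpha\cup\{e'\}$, where $\alpha$ is of
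the first kind and $e'$ is one of the $B-1$ other events clashing with $e$. We
have $\eta_{e'}=-B^{-1/2}$ wherever $d_e\ne0$, so these patterns contribute at
most the same amount.

\emph{Step 2: building a correlation costs energy.} Let $\alpha>s>s_0$. By
convexity, \eqref{eq:dynamics}, and $\Phi H\Phi\preceq H$,
\begin{align*}
 |\widehat x_s(\alpha)|_\Phi^2-|\widehat x_{s-1}(\alpha)|_\Phi^2
 &\le-2\sum_j\bigl\langle Q_j^{1/2}\Phi\,\widehat x_s(\alpha),\,
                         \widehat d_{(s,j)}(\alpha)\bigr\rangle\\
 &\le2\,|\widehat x_s(\alpha)|_H
       \Bigl(\sum_j|\widehat d_{(s,j)}(\alpha)|^2\Bigr)^{1/2}.
\end{align*}
Summing the right side over all such $s$ bounds
$\mu(\alpha)-|\widehat x_{s_0}(\alpha)|_\Phi^2$. The initial terms
$|\widehat x_{s_0}(\alpha)|_\Phi^2$ have sum at most $\Delta^2$,
by~\eqref{eq:bessel}, $\Phi\preceq H$, and the choice of $s_0$. The
Cauchy--Schwarz inequality and~\eqref{eq:dhat} now give
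\begin{equation}
 b_i^2\le\Delta^2+2\sqrt8\,a_i\Delta\le\Delta^2+6a_i\Delta,\qquad i<K.
 \label{eq:flux}
\end{equation}

\emph{Step 3: passing to the next order.} Consider the term
$B^{-1}|\widehat x_s(\alpha)|_{Q_j}^2$ of $a_i^2$, and put $e=(s+1,j)$. Suppose
first that no member of $\alpha$ clashes with $e$. From $B\ind_e=1+\sqrt B\eta_e$
we get
\[
 Q_j^{1/2}\widehat x_s(\alpha)
 =B\,\widehat d_e(\alpha)-\sqrt B\,Q_j^{1/2}\widehat x_s(\alpha\cup\{e\}).
\]
By~\eqref{eq:phi}, the term is at most
$2B|\widehat d_e(\alpha)|^2+4\mu(\alpha\cup\{e\})$. Each pattern of size $i+1$
arises from at most $i+1$ pairs $(\alpha,e)$. If instead a member of $\alpha$
clashes with $e$, the term is at most $2\mu(\alpha)/B$. For a given $\alpha$ this
happens for at most $iB$ events $e$. Using~\eqref{eq:dhat}, we obtain
\begin{equation}
 a_i^2\le16\Delta^2+4(i+1)b_{i+1}^2+2ib_i^2,\qquad i\le K-2.
 \label{eq:next}
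\end{equation}

\emph{Step 4: iteration.} Substitute~\eqref{eq:flux} into~\eqref{eq:next}, and
use $12ia_i\Delta\le\frac12a_i^2+72i^2\Delta^2$. The result is
\[
 a_i^2\le144(i+1)^2\Delta^2+48(i+1)\,a_{i+1}\Delta.
\]
For $\rho\ge1$, it follows that $a_{i+1}\le100(i+2)\rho^2\Delta$ implies
$a_i\le100(i+1)\rho\Delta$. By~\eqref{eq:bessel} and~\eqref{eq:apriori},
$a_{K-1}\le\sqrt2\,n\Delta$. Taking $K-1=k+1$ successive square roots gives
\[
 a_0^2\le10^4\,n^{2^{-k}}\Delta^2\le10^4\,n^{2^{-k}}\Lambda/N.
\]
On the other hand, every state along $u$ is within $\sqrt{p\Lambda}\le1/2$ of
$x$, by Lemma~\ref{lem:energy}. At least half of the runs have no tie, so
$\langle x,\avg x_s\rangle\ge1/4$ for every $s$. Since $H\succeq n\lambda I$, we
have $a_0^2\ge\ell n\lambda/32$. Comparing the two bounds proves
$\Lambda\ge c_0p\lambda n^{-2^{-k}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
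Let $\kappa$ be the minimum in Proposition~\ref{prop:contract}. By
Lemma~\ref{lem:bessel}, $D_{n,p}\le1-\kappa/4$. Since $p$ is a multiple of $n$,
consecutive pieces of length $p$ are independent. Thus
$D_{n,m}\le\exp(-\kappa m/(8p))$ for $m\ge p$. Choose $C_1$ so that
$n^{C_1k}\ge(32p^2)^2$. If $\kappa=1/(4p)$, then $D_{n,m}\le e^{-\sqrt m}$.
Otherwise $\lambda\le n/(4c_0p^2)\le1/2$, and~\eqref{eq:jensen} gives
$W_{n,m}\ge e^{-2\lambda m}$. Then $D_{n,m}\le W_{n,m}^\gamma$ with
$c_1=c_0/16$.
\end{proof}

\subsection{The threshold}

\begin{corollary}[Threshold for the expected-norm inequality]
\label{cor:threshold}
There are absolute constants $c,C>0$ with the following properties, as
$n\to\infty$.
\begin{enumerate}
\item[(a)] If $n\le m\le n^{c\log\log n}$, some family of orthogonal projections
has $D_{n,m}=1-o(1)$ and $W_{n,m}\le3/n$.
\item[(b)] If $m\ge n^{C\log\log n}$, every family has
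$D_{n,m}\le\max\{W_{n,m}^{\,c},e^{-\sqrt m}\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:lower} with $k=\lfloor\frac12\log\log n\rfloor$
to the least multiple of $n$ that is at least $m$. This multiple is at most
$2m$, and both means are nonincreasing. For (b), apply Theorem~\ref{thm:upper}
with $k=\lceil\log_2\log_2n\rceil$, so that $n^{2^{-k}}\le2$.
\end{proof}

To express the result in terms of running times, define the worst-case slowdown
at time scale $t$, over all dimensions, by
\[
 \mathcal S_n(t)=\sup\{\tau_D(A)/t:\ \tau_W(A)\le t\}.
\]

\begin{corollary}[Slowdown at every time scale]
\label{cor:slowdown}
There is an absolute constant $C$ such that, for all sufficiently large $n$ and
all $a\ge1$,
\[
 \frac18\,n^{C^{-a}}\le\mathcal S_n(n^a)\le C\,n^{C2^{-a/C}}.
\]
Moreover, every family satisfies $\tau_D\le C\tau_W+n^{C\log\log n}$.
\end{corollary}

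\begin{proof}
Independence gives $W_{n,m}\le2^{-\lfloor m/\tau_W\rfloor}$. Hence
Theorem~\ref{thm:upper} yields
\[
 \tau_D\le C\,n^{2^{-k}}\tau_W+n^{C_1k}\qquad\text{for every }k\ge1.
\]
Taking $k=\max\{1,\lfloor a/C_1\rfloor\}$ proves the upper bound on
$\mathcal S_n$. Taking $k=\lceil\log_2\log_2n\rceil$ proves the last assertion.

For the lower bound, put $t=n^a$ and $k=\lceil5(a+1)\rceil\le11a$. Suppose
$k\le\frac12\log\log n$, and let $T$ be as in Theorem~\ref{thm:lower}. Let $m$ be
the largest multiple of $n$ with $T^{-1/40}m\le\lfloor t\rfloor$. Then
$T^{1/40}t/4\le m\le n^{k/5}$. The theorem gives a family with $\tau_W\le t$ and
$\tau_D>m$. Therefore
$\mathcal S_n(t)\ge T^{1/40}/4\ge\frac18n^{3^{-11a}/1200}$, as required. If
$k>\frac12\log\log n$, then $n^{C^{-a}}\le e$ for $C\ge e^{22}$. In this case the
scalars $A_j=2^{-1/\lfloor t\rfloor}$ already give $\mathcal S_n(t)\ge1/2$.
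\end{proof}

\section{Discussion}

The failure of the expected-norm inequality is not confined to the first pass.
It produces a polynomial gap in running time on every polynomial time scale. It
does end, however: after $n^{O(\log\log n)}$ steps, reshuffling is within a
constant factor of independent sampling for every family, whatever its
dimension. The two halves of the proof count the same quantity, namely how many
times an amplitude can be raised to a fixed power before it reaches $n$.

We have determined the threshold only up to the constant in the exponent of
$n^{\Theta(\log\log n)}$, and we have not optimized any constant. In particular,
we do not know whether the exponent $c$ in Corollary~\ref{cor:threshold}(b) can be
taken close to one. The counterexamples use very large dimension and
projections of large codimension. They do not decide what happens for
single-row Kaczmarz updates, or for a fixed Schatten norm.

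\end{document}
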